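# A Sharp Approximation Threshold for Multi-Agent Task-Assignment with Unknown and Evolving Capabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner assigns recurring tasks to heterogeneous agents whose rewards, completion times, and resource consumption are unknown. Existing guarantees for this problem diverge when some assignment is barely infeasible. We determine what can be guaranteed for all distributions at once. Suppose that a task consumes at most one unit of resource per round, the smallest capacity has integer part $k\ge1$, and there are at least $k+2$ tasks. Then the largest fraction of the optimal reward that can be guaranteed with sublinear regret is exactly $k/(k+1)$. No planner does better, even with unlimited computation. A polynomial-time planner attains this fraction with regret $\tilde O(\sqrt T)$ over $T$ rounds and, with high probability, never violates a constraint on mean consumption. If the attributes drift at a small known rate $\delta$, possibly in response to past assignments, its regret against this fraction of the per-round optimum is $\tilde O(\sqrt T+\delta^{1/3}T)$. For unit completion times, equal capacities, and sufficiently many tasks and rounds, our bound is optimal in all parameters up to logarithmic factors. The algorithm rests on a rounding theorem that gives the exact integrality gap of the generalized assignment problem with bounded item sizes.

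## I. Introduction

A planner who distributes recurring tasks among a team has to learn what each member does well, how fast, and at what cost in energy or attention. Wei, Srivastava, and Gupta [1] model this as a bandit problem with unknown rewards, completion times, and resource consumption. An assignment that overloads an agent earns nothing and incurs a violation penalty. Since finding the best assignment is NP-hard, they measure regret against a fraction $1/(1+\alpha)$ of the optimum, where $\alpha$ is inherited from an approximation oracle.

The difficult unknown is consumption. A small error in a reward changes the optimal value slightly, while a small error in consumption can make the optimal assignment infeasible. The logarithmic bounds in [1] therefore depend on the inverse squared margins by which infeasible assignments fail. Even the distribution-free regret bound there retains a sum of such terms over all infeasible assignments. The closing question of [1] concerns attributes that evolve over time. In that setting positive margins cannot be assumed, since a drifting load may cross a capacity. We ask for which $\alpha$ learning is possible without margins, and at what computational cost.

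With known constraints, distribution-free bounds are available for combinatorial semi-bandits [3], [4] and for tasks with unknown processing times [2]. Drifting rewards are treated in [5], and non-stationary processing times in [6]. In these works, the planner does not have to learn which assignments are allowed.

Unknown constraints are the subject of safe bandits. The algorithms in [7], [8] avoid violations by staying in a pessimistic estimate of a convex set of actions or randomized policies. We borrow from [8] the idea of paying for pessimism with a larger reward bonus. Our planner, however, must choose an integral assignment that is feasible in each round. For finitely many arms, [9] obtains logarithmic guarantees that depend on gaps.

With known parameters, the planner faces the generalized assignment problem (GAP), which is APX-hard [11]. The rounding of Shmoys and Tardos [10] retains half of the value of its linear programming (LP) relaxation [11]. Other approaches give factors $1/2$ [12], $1-1/e$ [13], and slightly more [14]. For sizes at most one and capacities at least $L$, scaling and then applying [10] retains $1-1/L$. This is less than $\lfloor L\rfloor/(\lfloor L\rfloor+1)$, and any constant shortfall would give a linear regret bound at our threshold.

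Our main contribution is to show that, for consumption in $[0,1]$, $k=\lfloor\min_m L_m\rfloor\ge1$, and at least $k+2$ tasks, the threshold is $\alpha=1/k$. For fixed distributions, the worst-case regret behaves as follows.

| Benchmark | Worst-case regret | Planner |
|---|---|---|
| $\alpha<1/k$ | $\Omega(T)$ | any planner |
| $\alpha=1/k$ | $\tilde O(\sqrt T)$ | polynomial time, violation penalty at most $1/T$ |
| $\alpha>1/k$ | $O(\ln^2T)$ | the same planner |

Thus an exact solver for the NP-hard problem does not improve the fraction that can be guaranteed. The same threshold decides whether sublinear regret is compatible with a uniformly logarithmic violation penalty, even if overloaded rounds are paid. Our algorithm also tracks attributes that drift at a small known rate.

The proof has three main steps. First, the LP value is continuous in the consumption while the integer optimum jumps, and we show that the integrality gap is no larger than the worst jump. This needs a rounding that loses nothing from competition among agents. Second, we make the LP solution safe at a cost that can be charged to the tasks actually executed. Finally, our lower bounds cover planners who overload agents deliberately, either to gamble or to explore.

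Section II gives the model and the rounding theorem. Section III presents the algorithm, and Section IV states the upper and lower bounds. Section V applies them to the two teams of [1]. All proofs are in the appendices.

*Notation:* For matrices or vectors, $\langle x,y\rangle$ is the sum of the entrywise products. Column $m$ of $x$ is $x_m$, and $|x|$ is the sum of the entries of $x\ge0$. Inequalities are entrywise, and $(x)_+=\max\{x,0\}$. In Section IV and the appendices, $O(\cdot)$ and $\Omega(\cdot)$ hide only universal constants.

## II. Problem Formulation

There are $N$ tasks, $M$ agents, and $T$ rounds. We write $e=(i,m)$ for a task-agent pair and call one execution of a pair a *job*. Agent $m$ has a known capacity $L_m\ge1$. Let
$$k_m=\lfloor L_m\rfloor,\qquad \beta_m=\frac{k_m}{k_m+1},\qquad k=\min_m k_m .$$

In round $t$, the binary matrix $b(t)$ records the jobs still running, and the planner starts the jobs in a binary matrix $a(t)$. Each row of $a(t)+b(t)$ must sum to at most one. A job of $e$ started in round $t$ cannot be interrupted. It lasts $c_e(t)\in\{C_l,\dots,C_u\}$ rounds, where $1\le C_l\le C_u$ are known, and has reward $r_e(t)\in[0,1]$. Both values are revealed on completion, when the task becomes available again. In each round $t$ in which $e$ runs, the planner observes its consumption $f_e(t)\in[0,1]$. There is no other feedback.

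The joint law of $r(t),c(t),f(t)$ may depend on the past. Let $\bar r(t),\bar c(t),\bar f(t)$ be their means given all earlier draws and all decisions up to round $t$. Define the reward rate $q_e(t)=\bar r_e(t)/\bar c_e(t)$ and its normalization $u_e(t)=C_lq_e(t)\in[0,1]$. An instance has *drift* $\delta$ if, almost surely for all $e$ and $t$,
$$|u_e(t+1)-u_e(t)|\le\delta,\qquad |\bar f_e(t+1)-\bar f_e(t)|\le\delta .$$
The model of [1] has $\delta=0$.

**Definition 1 (Feasible assignment).** For $f\in[0,1]^{N\times M}$, let
$$P(f)=\Big\{x\ge0:\ \sum_m x_{im}\le1\ \ \forall i,\quad \langle f_m,x_m\rangle\le L_m\ \ \forall m\Big\}.$$
The set $\mathcal A_t$ of assignments feasible in round $t$ consists of the binary matrices in $P(\bar f(t))$.

Let $\bar L\le N$ bound the number of tasks in any feasible assignment. Following [1], the accumulated reward and the violation penalty are
$$E_T=\mathbb E\sum_{t=1}^T\langle r(t),a(t)\rangle\,\mathbb 1[a(t)+b(t)\in\mathcal A_t],$$
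$$V_T=\mathbb E\sum_{t=1}^T\sum_m\big(\langle\bar f_m(t),a_m(t)+b_m(t)\rangle-L_m\big)_+ .$$

**Example 1.** One agent of capacity $L$ faces $k+1$ tasks, each with reward rate one and mean consumption $L/(k+1)+\eta$. The optimal rate is $k+1$ at $\eta=0$ and $k$ for small $\eta>0$. The LP value tends to $k+1$ as $\eta\to0$.

### A. Known Distributions

Example 1 shows that no rounding can always retain more than a fraction $k/(k+1)$ of the LP value. Our first result matches this fraction, agent by agent.

**Theorem 1.** Let $f\in[0,1]^{N\times M}$, $v\ge0$, and $y\in P(f)$, with all $L_m\ge1$. A deterministic polynomial-time algorithm finds a binary $a\in P(f)$ such that
$$\langle v,a\rangle\ge\sum_m\max\Big\{\beta_m\langle v_m,y_m\rangle,\ \langle v_m,y_m\rangle-\max_i v_{im}\Big\}.$$

The factor $1/2$ for $k=1$ is classical [10], [11]. Our proof uses the dependent rounding method of [15], [16], followed by a repair step that gives the exact factor for every capacity.

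### B. Unknown and Evolving Distributions

We define
$$OPT_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\langle q(t),a\rangle,\qquad R_T^\alpha=\frac{OPT_T}{1+\alpha}-E_T .$$
For fixed distributions, every feasible policy earns at most $(T+C_u)\max_{a\in\mathcal A_1}\langle q,a\rangle$ in expectation [1, Proposition 1], [2]. Our upper bounds therefore apply to the regret of [1] after adding $C_u\bar L/C_l$. Our lower bounds use unit completion times and means fixed in advance, so there $OPT_T$ is the reward of the best informed policy.

When attributes respond to assignments, $OPT_T$ is evaluated along the trajectory that occurs. It does not account for how another planner might have trained the team.

We will also compete with the weighted benchmark
$$W_T=\mathbb E\sum_{t=1}^T\max_{a\in\mathcal A_t}\sum_m\beta_m\langle q_m(t),a_m\rangle\ \ge\ \frac{k}{k+1}\,OPT_T ,\tag{1}$$
in which an agent of small capacity discounts only its own contribution.

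## III. Task-Assignment Algorithm

The algorithm divides time into *epochs* of $H\le T$ rounds and discards its data between epochs, as in [5]. Each epoch is divided into *phases*, during which the plan is fixed [1], [2]. Set
$$K=C_uNM,\qquad\Lambda=\ln(6N^2MT^4),\qquad \tau_0=36C_u\Lambda,\qquad \rho=\delta(H+C_u).$$

Consider the jobs of $e$ that were started and completed in the current epoch, and let $\tau_e$ be their total duration. Let $\hat u_e$ be $C_l/\tau_e$ times their total reward, and let $\hat f_e$ be their average consumption per round. Both estimates are zero if $\tau_e=0$. Put $z_e=\tau_0/\max\{\tau_0,\tau_e\}$. For $\theta\in\{u,f\}$, the confidence bounds are
$$\theta_e^-=\Big(\big(\hat\theta_e^{1/2}-z_e^{1/2}\big)_+^2-\rho\Big)_+,\qquad \theta_e^+=\min\Big\{1,\big(\hat\theta_e^{1/2}+z_e^{1/2}\big)^2+\rho\Big\}.\tag{2}$$

At the start of a phase, the planner finds an optimal solution $x$ of the optimistic LP
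$$\Gamma=\max_{x\in P(f^-)}\sum_m\beta_m\langle u_m^+,x_m\rangle .\tag{3}$$
With $w=f^+-f^-$, it computes
$$U_m=\langle u^+_m,x_m\rangle,\qquad \omega_m=\frac{\langle w_m,x_m\rangle}{L_m},\qquad y_m=\frac{x_m}{1+\omega_m}.\tag{4}$$
Since $\langle f_m^+,x_m\rangle\le(1+\omega_m)L_m$, we have $y\in P(f^+)$. The value lost by this shrinking is offset by the bonus
$$\psi_m=\begin{cases}(U_m/L_m)\,w_m&\text{if }U_m\le4k_m,\\ \big(U_m\omega_m/\langle z_m,x_m\rangle\big)\,z_m&\text{if }U_m>4k_m\text{ and }\omega_m>1/(3k_m),\\ 0&\text{otherwise.}\end{cases}\tag{5}$$

**Algorithm 1: Safe task assignment by LP rounding**

*Input:* $T,C_l,C_u$, the capacities, the drift bound $\delta$, and the epoch length $H$.

In each round $t$:

1. Record the completed jobs. If an epoch begins, reset all statistics.
2. Begin a new phase if an epoch begins or some $z_e$ has fallen to at most half of its value at the start of the current phase. In that case:
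   - Compute (2)–(5).
   - Obtain the plan $a'$ by applying Theorem 1 to $y$, with sizes $f^+$ and values $u^++\psi$.
3. If a job from an earlier phase is still running, set $a(t)=0$. Otherwise set $a(t)=a'-b(t)$.

**Remark 1 (Computation).** Each phase requires one LP in $NM$ variables and one rounding. No GAP oracle is used. No initialization phase is needed either, because any $k_m$ tasks are feasible for agent $m$.

## IV. Theoretical Results

We first record the properties of the estimates, the phases, and the plans.

**Lemma 1.** For $\theta\in\{u,f\}$, the bounds (2) satisfy
$$0\le\theta_e^+-\theta_e^-\le4\sqrt{\theta_e^-z_e}+6z_e+4\rho .\tag{6}$$
There is an event $\mathcal G$ of probability at least $1-1/(NT^2)$ on which all bounds computed in an epoch satisfy $u^-\le u(t)\le u^+$ and $f^-\le\bar f(t)\le f^+$, throughout that epoch and the next $C_u$ rounds.

**Lemma 2.** An epoch has at most $NM\Lambda$ phases. Let phase $s$ have length $l_s$, plan $a'_s$, and initial matrix $z^s$, and put $l'_s=(l_s-2C_u)_+$. For each pair in $a'_s$, the jobs started and completed in the phase have total duration at least $l'_s$. Summing over one epoch,
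$$\sum_s l'_s\langle z^s,a'_s\rangle\le108K\Lambda^2 .$$

**Lemma 3.** Suppose $\rho\le1/(24N)$. Every plan $a'$ lies in $P(f^+)$ and, with $Z=\langle z,a'\rangle$, satisfies
$$\langle u^-,a'\rangle\ge\Gamma-17\sqrt{\Gamma Z}-222NZ-20\rho|a'| .$$

The error terms in Lemma 3 involve uncertainty only about pairs that the plan executes. This removes the need for margins.

**Theorem 2.** Suppose $\rho\le1/(24N)$. On every instance with drift $\delta$, Algorithm 1 is feasible in all rounds with probability at least $1-1/(NT^2)$, and $V_T\le1/T$. Moreover, for every $\epsilon\in(0,1]$,
$$E_T\ge(1-\epsilon)W_T-\frac1{C_l}\,O\Big(\Big(\frac1\epsilon+N\Big)\Big\lceil\frac TH\Big\rceil K\Lambda^2+\rho\bar LT\Big).$$

**Corollary 1.** Algorithm 1 has the following regret bounds.

(i) If $\delta=0$ and $H=T$, then
$$R_T^{1/k}=\frac1{C_l}\,O\Big(\Lambda\sqrt{C_uNM\bar LT}+C_uN^2M\Lambda^2\Big).$$

(ii) If $\delta=0$ and $H=T$, then for every $\alpha>1/k$,
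$$R_T^\alpha=O\Big(\Big(\frac{1+\alpha}{\alpha-1/k}+N\Big)\frac{C_u}{C_l}NM\Lambda^2\Big).$$

(iii) If $T\ge N^2K$, $0<\delta\le(96N)^{-3}K^{-3/2}$, and $H=\min\{T,\lceil(K/\bar L)^{1/3}\delta^{-2/3}\rceil\}$, then Theorem 2 applies and
$$R_T^{1/k}=\frac{\Lambda^2}{C_l}\,O\Big(\sqrt{C_uNM\bar LT}+(C_uNM\bar L^2\delta)^{1/3}\,T\Big).$$

We next show that $1/k$ cannot be lowered. The lower bounds allow randomized planners with unlimited computation.

**Theorem 3.** Let $N\ge k+2$, $C_l=C_u=1$, and $0\le\alpha<1/k$. Put $\gamma=(1-k\alpha)/(1+\alpha)>0$ and $\mu=\min_mL_m/(k+1)<1$. For every planner and every $T$:

(i) Some instance with $\delta=0$ has $R_T^\alpha\ge\gamma T-1$.

(ii) Even if rewards from infeasible rounds are counted, some instance with $\delta=0$ has
$$R_T^\alpha\ge\gamma T/2\qquad\text{or}\qquad V_T\ge\gamma^2(1-\mu)\sqrt T/32 .$$

(iii) For every $\delta>0$, some instance with drift $\delta$ has $R_T^\alpha\ge\gamma T$, even if all means are revealed after each round.

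The proof of (i) can be applied to any agent $m$ with $N\ge k_m+2$. Hence the weight $\beta_m$ of such an agent in (1) cannot be increased. Finally, the rate at the threshold is optimal up to logarithmic factors in the following regime.

**Theorem 4.** Let $C_l=C_u=1$ and let all capacities be equal. Suppose $N\ge(k+2)\max\{2M,1300\}$, $T\ge N^3$, and $0\le\delta\le N^{-4}$. For every planner, some instance with drift $\delta$ and $\bar L=(k+1)M$ has
$$R_T^{1/k}=\Omega\Big(\sqrt{NM\bar LT}+(NM\bar L^2\delta)^{1/3}\,T\Big).$$

**Remark 2.** These are worst-case statements. On a fixed instance with positive margins, an exact oracle can give logarithmic regret at $\alpha=0$ [1]. Theorem 3 shows that such a guarantee cannot hold uniformly over instances.

## V. Case Study

We apply the results analytically to the two teams in [1]; no simulations are reported.

The small team has four tasks and capacities $(1.5,1.2)$, so its threshold is $\alpha=1$. Its optimal assignment has rate $1.35$ and gives tasks 2 and 4 to the second agent. That agent's load is $0.5+0.7$, exactly its capacity. Raising either mean by a small $\eta>0$ lowers the optimal rate to $1.30$ and introduces a term of order $\eta^{-2}\ln T$ into the regret bound of [1]. Corollary 1(i) is uniform in $\eta$.

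The large team has twenty tasks and five agents of capacity $5$, so its threshold is $\alpha=1/5$. It is run in [1] with a mixed-integer solver and $\alpha=1/2$, that is, against $2/3$ of the optimum. For every choice of fixed distributions, Algorithm 1 has regret $O(\ln^2T)$ against that benchmark. It also earns $5/6$ of the optimum up to $\tilde O(\sqrt T)$, and no planner can guarantee a larger fraction.

## VI. Conclusion

When tasks consume at most one unit and capacities are at least one, the worst-case price of not knowing consumption equals the integrality gap of the assignment LP. The best distribution-free fraction can therefore be attained in polynomial time, without violations with high probability, and under slow drift of known rate. It remains to find the threshold for agents with several resources, and to compete with planners that deliberately train their teams.

## References

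[1] Q. Wei, V. Srivastava, and V. Gupta, "Heterogeneous multi-agent task-assignment with uncertain execution times and preferences," arXiv:2510.16221, 2025.

[2] S. Ito, D. Hatano, H. Sumita, K. Takemura, T. Fukunaga, N. Kakimura, and K. Kawarabayashi, "Bandit task assignment with unknown processing time," NeurIPS, 2023.

[3] W. Chen, Y. Wang, and Y. Yuan, "Combinatorial multi-armed bandit: General framework and applications," ICML, 2013.

[4] B. Kveton, Z. Wen, A. Ashkan, and C. Szepesvári, "Tight regret bounds for stochastic combinatorial semi-bandits," AISTATS, 2015.

[5] O. Besbes, Y. Gur, and A. Zeevi, "Stochastic multi-armed-bandit problem with non-stationary rewards," NeurIPS, 2014.

[6] G. Begunov, I. Latypov, Y. Dorn, and A. Tyurin, "Improved analysis of adaptive task allocation and non-stationary processing times," arXiv:2610.18265, 2026.

[7] S. Amani, M. Alizadeh, and C. Thrampoulidis, "Linear stochastic bandits under safety constraints," NeurIPS, 2019.

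[8] A. Pacchiano, M. Ghavamzadeh, P. Bartlett, and H. Jiang, "Stochastic bandits with linear constraints," AISTATS, 2021.

[9] T. Chen, A. Gangrade, and V. Saligrama, "Strategies for safe multi-armed bandits with logarithmic regret and risk," ICML, 2022.

[10] D. B. Shmoys and É. Tardos, "An approximation algorithm for the generalized assignment problem," *Mathematical Programming*, vol. 62, 1993.

[11] C. Chekuri and S. Khanna, "A polynomial time approximation scheme for the multiple knapsack problem," *SIAM J. Computing*, vol. 35, 2005.

[12] R. Cohen, L. Katzir, and D. Raz, "An efficient approximation for the generalized assignment problem," *Information Processing Letters*, vol. 100, 2006.

[13] L. Fleischer, M. X. Goemans, V. S. Mirrokni, and M. Sviridenko, "Tight approximation algorithms for maximum general assignment problems," SODA, 2006.

[14] U. Feige and J. Vondrák, "Approximation algorithms for allocation problems: Improving the factor of $1-1/e$," FOCS, 2006.

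[15] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, 2006.

[16] V. S. A. Kumar, M. V. Marathe, S. Parthasarathy, and A. Srinivasan, "A unified approach to scheduling on unrelated parallel machines," *J. ACM*, vol. 56, 2009.

[17] P. Auer, N. Cesa-Bianchi, Y. Freund, and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, vol. 32, 2002.

## Appendix A: Proof for Theorem 1

We begin with one agent and drop its index. Thus $L\ge1$, $k=\lfloor L\rfloor$, and $\beta=k/(k+1)$. For a set $S$ of tasks, $f(S)$ and $v(S)$ are its load and value.

**Lemma 4.** Let $p$ be a distribution on at most three sets, any two of which satisfy $|S\setminus S'|\le1$. Suppose $\mathbb E_pf(S)\le L$. In polynomial time one can find subsets $\mathrm{rep}(S)\subseteq S$ of load at most $L$ such that
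$$\mathbb E_pv(\mathrm{rep}(S))\ge\max\{\beta\,\mathbb E_pv(S),\ \mathbb E_pv(S)-\max_iv_i\}.$$

*Proof.* Feasible sets are kept whole. Overloaded sets of probability zero are replaced by the empty set.

*Reduction to two sets.* Let $X=\mathbb E_p(f(S)-L)_+$ and $Y=\mathbb E_p(L-f(S))_+$. Then $X\le Y$, and we may assume $X>0$. Consider each pair $S,S'$ in the support with
$$d=f(S)-L>0,\qquad d'=L-f(S')>0 .$$
Allocate to this pair the mass $p(S)p(S')d'/Y$ of $S$ and the mass $p(S)p(S')d/Y$ of $S'$. This uses all of the mass of each overloaded set, and a fraction $X/Y\le1$ of the mass of each $S'$. Hence $p$ is a mixture of point masses on feasible sets and of two-point laws in which $S$ has probability $\vartheta=d'/(d+d')$.

*Grouping.* Fix such a pair. Since $f(S)>f(S')$, the difference $S\setminus S'$ is a single task $j$, and $d+d'\le f_j\le1$. Therefore
$$d=(1-\vartheta)(d+d')\le1-\vartheta .$$
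The set $J=S\setminus\{j\}$ lies in $S'$, so it is feasible. Its load is at least $L-1+d$.

Make each task of $J$ with size at least $d$ a group by itself. Scan the other tasks of $J$, closing a group whenever its load reaches $d$. This produces $g$ disjoint groups with loads in $[d,\max\{1,2d\}]$ and a remainder of load less than $d$. Consequently,
$$g\max\{1,2d\}>L-1\ge k-1 .$$
If $d\le1/2$, then $g\ge k$. If $d>1/2$, then $\vartheta<1/2$ and $2g\ge k$. In both cases $g\ge k\vartheta$ and $g\ge1$.

*Repair.* Deleting $j$, or any one group, makes $S$ feasible. Suppose that we delete $j$ with probability $1-\beta$ and otherwise delete a uniformly random group. Under the two-point law, a task of $J$ is always present and is deleted with probability at most
$$\vartheta\beta/g\le\beta/k=1-\beta .$$
Task $j$ survives with conditional probability $\beta$, and a task of $S'\setminus S$ is never deleted. So at least a fraction $\beta$ of the expected value is retained. If we instead always delete $j$, we lose at most $\max_iv_i$.

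Let $\mathrm{rep}(S)$ be the most valuable of these candidate subsets, over all partners $S'$. It does at least as well as either rule in every component of the mixture. ∎

*Proof of Theorem 1.* For each $m$, let $\phi_m$ be whichever of the affine functions $\beta_m\langle v_m,\cdot\rangle$ and $\langle v_m,\cdot\rangle-\max_iv_{im}$ is larger at $y_m$. We start from $x=y$ and move $x$ to a binary matrix. Call an entry *floating* if it lies in $(0,1)$. Other entries are never changed. An agent is *open* while it has at least three floating entries, and *closed* afterwards.

*Moves.* Form the bipartite graph of tasks and agents whose edges are the floating entries. Each vertex of degree at least two imposes one equation on the direction of motion:

- A task keeps its row sum fixed.
- An agent of degree two keeps its column sum fixed.
- An agent of degree at least three keeps its load fixed.

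There are at most as many equations as edges. Equality requires every non-isolated vertex to have degree two. In that case the task equations and the agent equations have the same sum, so they are dependent. Thus a nonzero direction exists whenever some entry is floating.

We move along this direction or its negative until another entry becomes integral. Row sums stay at most one, because a task with a single floating entry has all its other entries equal to zero. The process ends after at most $NM$ moves.

*Closed agents.* At the moment an agent closes, possibly at the outset, its load is at most $L_m$. Let $I$ be its set of entries equal to one. Define its *corners* as follows:

- With no floating entry, the only corner is $I$.
- With one floating entry $i$, the corners are $I$ and $I\cup\{i\}$.
- With floating entries $i,j$ of sum at most one, they are $I$, $I\cup\{i\}$, and $I\cup\{j\}$.
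- With floating entries $i,j$ of sum above one, they are $I\cup\{i\}$, $I\cup\{j\}$, and $I\cup\{i,j\}$.

The corners are affinely independent, and $x_m$ lies in their convex hull. It stays there during all later moves. Indeed, two floating entries keep their sum until one becomes integral. That entry becomes zero if the sum is below one, and one if the sum is above one. If the sum equals one, both become integral together.

At closing time, the barycentric coordinates of $x_m$ form a distribution satisfying the hypotheses of Lemma 4. Let $h_m$ be the affine function on the hull whose value at each corner is the value of that corner's repair. Lemma 4 gives $h_m(x_m)\ge\phi_m(x_m)$ at closing time.

*Potential.* Consider
$$\sum_{m\text{ open}}\phi_m(x_m)+\sum_{m\text{ closed}}h_m(x_m).$$
It is affine during each move, so we can choose the sign of the move so that it does not decrease. Closing an agent does not decrease it either. At the end, every column is a corner. Replacing each column by its repair gives a binary $a\in P(f)$ whose value equals the final potential. This is at least $\sum_m\phi_m(y_m)$. ∎

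## Appendix B: Proof for Lemmas 1–3

*Proof of Lemma 1.* Let $\xi=(\hat\theta_e^{1/2}-z_e^{1/2})_+^2$, so that $\xi\le\theta_e^-+\rho$. Then
$$\theta_e^+\le(\sqrt\xi+2\sqrt{z_e})^2+\rho\le\theta_e^-+4\sqrt{\theta_e^-z_e}+4\sqrt{\rho z_e}+4z_e+2\rho .$$
Using $4\sqrt{\rho z_e}\le2\rho+2z_e$ and $\theta_e^-\le\hat\theta_e\le\theta_e^+$ gives (6).

For coverage, consider an adapted sequence of $T$ variables in $[0,1]$. Let $S_n$ be its partial sums and $Q_n$ the partial sums of its conditional means. For $|\lambda|\le1$, the process $\exp(\lambda(S_n-Q_n)-\lambda^2Q_n)$ is a supermartingale, because $e^\lambda-1\le\lambda+\lambda^2$. Apply Ville's maximal inequality with $\lambda=\pm1/j$ for $j=1,\dots,T$. Except with probability $2Te^{-\Lambda}$,
$$|S_n-Q_n|\le Q_n/j+j\Lambda\qquad\text{for all }n,j\le T .$$
Take $j=1$ if $Q_n\le\Lambda$, and $j=\lceil\sqrt{Q_n/\Lambda}\rceil$ otherwise. The right side is then at most $2\Lambda$ or $3\sqrt{Q_n\Lambda}$, respectively. In either case,
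$$|\sqrt{S_n}-\sqrt{Q_n}|\le3\sqrt\Lambda .\tag{7}$$

For each epoch and pair, apply (7) to three sequences: the rewards of jobs started in the epoch, their durations divided by $C_u$, and their per-round consumption. Index each sequence by rounds, with zeros where no sample is drawn. Whether a sample is drawn is determined before that round's draws. Let $\mathcal G$ be the event that all these bounds hold. It fails with probability at most $6NMT^2e^{-\Lambda}=1/(NT^2)$.

Assume $\mathcal G$ and $\tau_e>0$. The completed jobs of $e$ form a prefix of those started in the epoch. Let $Q^r$ and $Q^c$ be the sums of their conditional mean rewards and durations. Then $\tilde u=C_lQ^r/Q^c\le1$ is a weighted average of values of $u_e(t)$ from the epoch. By (7),
$$\big|\sqrt{\hat u_e\tau_e}-\sqrt{\tilde uQ^c}\big|\le3\sqrt{C_l\Lambda},\qquad \big|\sqrt{\tilde u\tau_e}-\sqrt{\tilde uQ^c}\big|\le3\sqrt{C_u\Lambda}.$$
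Hence $|\sqrt{\hat u_e}-\sqrt{\tilde u}|\le\min\{1,6\sqrt{C_u\Lambda/\tau_e}\}=\sqrt{z_e}$. Inequality (7) gives the same bound for $\hat f_e$ and the corresponding average of $\bar f_e(t)$.

These averages are within $\rho$ of the true values throughout the epoch and the next $C_u$ rounds. This proves coverage. If $\tau_e=0$, the intervals are $[0,1]$. ∎

*Proof of Lemma 2.* Every phase except the last in an epoch ends with some $z_e$ halved. Each $z_e$ can halve at most $\log_2T$ times. There are therefore at most $1+NM\log_2T\le NM\Lambda$ phases.

A phase waits fewer than $C_u$ rounds for earlier jobs. Each planned pair then runs continuously, and at most one of its jobs is unfinished at the end. This proves the claim about $l'_s$.

Let $\tau_e^s$ and $\tau_e^{s+1}$ be the values of $\tau_e$ at the two ends of phase $s$, before any reset, and put $n(\tau)=\max\{\tau_0,\tau\}$. The stopping rule gives $n(\tau_e^{s+1})\le2n(\tau_e^s)+C_u\le3n(\tau_e^s)$. For a planned pair $e$,
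$$l'_sz_e^s\le\tau_0\,\frac{\tau_e^{s+1}-\tau_e^s}{n(\tau_e^s)}\le3\tau_0\int_{\tau_e^s}^{\tau_e^{s+1}}\frac{d\tau}{n(\tau)} .$$
Summing over phases and pairs gives at most $3\tau_0NM(1+\ln T)\le108K\Lambda^2$. ∎

*Proof of Lemma 3.* Theorem 1 gives $a'\in P(f^+)\subseteq P(f^-)$.

*Value of the plan.* In the first two cases of (5), $\langle\psi_m,x_m\rangle=U_m\omega_m$, and so $\langle u_m^++\psi_m,y_m\rangle=U_m$. In the third case all values are at most one, and
$$\langle u_m^+,y_m\rangle-1\ge U_m\Big(1-\frac1{3k_m+1}-\frac1{4k_m}\Big)\ge\beta_mU_m ,$$
since both denominators are at least $2(k_m+1)$. Theorem 1 now yields
$$\langle u^++\psi,a'\rangle\ge\sum_m\beta_mU_m=\Gamma .\tag{8}$$

*Size of the bonus.* By (6) and the Cauchy–Schwarz inequality, every $\xi\in P(f^-)$ satisfies
$$\langle w_m,\xi_m\rangle\le4\sqrt{L_m\langle z_m,\xi_m\rangle}+6\langle z_m,\xi_m\rangle+4\rho|\xi_m| .\tag{9}$$
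Put $Z_m=\langle z_m,a'_m\rangle$. In the first case of (5), $U_m/L_m\le4$, so (9) with $\xi=a'$ gives
$$\langle\psi_m,a'_m\rangle\le8\sqrt{U_mZ_m}+24Z_m+16\rho|a'_m| .$$

In the second case, let $\zeta=\langle z_m,x_m\rangle/L_m$, which is positive because $z>0$ and $U_m>0$. We have $4\rho N/L_m\le1/(6k_m)<\omega_m/2$. Thus (9) with $\xi=x$ gives $\omega_m\le8\sqrt\zeta+12\zeta$. Also,
$$8\sqrt\zeta\le\omega_m/2+32\zeta/\omega_m\le\omega_m/2+96k_m\zeta .$$
It follows that $\omega_m\le216k_m\zeta\le216\langle z_m,x_m\rangle$. Since $U_m\le N$, we obtain $\psi_m\le216Nz_m$.

Every $\beta_m$ is at least $1/2$, so $\sum_mU_m\le2\Gamma$. Summing over agents,
$$\langle\psi,a'\rangle\le8\sqrt{2\Gamma Z}+216NZ+16\rho|a'| .\tag{10}$$

*Reward uncertainty.* Since $a'$ is feasible for (3), $\langle u^-,a'\rangle\le2\Gamma$. By (6),
$$\langle u^+-u^-,a'\rangle\le4\sqrt{2\Gamma Z}+6Z+4\rho|a'| .\tag{11}$$
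Subtract (10) and (11) from (8), and use $12\sqrt2<17$. ∎

## Appendix C: Proof for Theorem 2 and Corollary 1

*Feasibility.* By step 3 of the algorithm, all jobs running in a given round were started in one phase. They form a subset of its plan, and they finish within $C_u$ rounds of the end of its epoch. On $\mathcal G$, Lemmas 1 and 3 show that every round is feasible. The penalty is at most $N$ per round, so $V_T\le NT\Pr(\mathcal G^c)\le1/T$.

*Reward.* Conditioning at the start of each job gives
$$\mathbb E\sum_t\langle r(t),a(t)\rangle=\mathbb E\sum_{t,e}a_e(t)\,q_e(t)\,c_e(t).$$
On $\mathcal G$, Lemmas 1 and 2 show that the last sum is at least $C_l^{-1}\sum_sl'_s\langle u^{-,s},a'_s\rangle$, where $u^{-,s}$ is the lower bound computed for phase $s$. Infeasible rounds remove at most $1/T$ from the expected reward. Hence
$$C_lE_T\ge\mathbb E\Big[\mathbb 1_{\mathcal G}\sum_sl'_s\langle u^{-,s},a'_s\rangle\Big]-\frac{C_l}T .\tag{12}$$

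Let $\Phi_t=\max_{a\in\mathcal A_t}\sum_m\beta_m\langle u_m(t),a_m\rangle\le N$, so that $C_lW_T=\mathbb E\sum_t\Phi_t$. On $\mathcal G$, each round $t$ of phase $s$ has $\mathcal A_t\subseteq P(f^-)$ and $u(t)\le u^+$. Thus $\Phi_t$ is at most the value $\Gamma_s$ of (3). Also $|a'_s|\le\bar L$.

Use Lemma 3 and $17\sqrt{\Gamma Z}\le\epsilon\Gamma+73Z/\epsilon$ for $l'_s$ rounds of the phase, and use $\Phi_t\le N$ for the others. This gives
$$(1-\epsilon)\sum_{t\in\text{phase }s}\Phi_t\le2C_uN+l'_s\Big[\langle u^{-,s},a'_s\rangle+\Big(\frac{73}\epsilon+222N\Big)\langle z^s,a'_s\rangle+20\rho\bar L\Big].$$
Sum over phases and epochs using Lemma 2, take expectations, and apply (12). The event $\mathcal G^c$ contributes at most $1/T$ to $C_lW_T$. This proves Theorem 2. ∎

*Proof of Corollary 1.* We use (1) and $W_T\le\bar LT/C_l$. For (i), take $\epsilon=\min\{1,\Lambda\sqrt{K/(\bar LT)}\}$. For (ii), take $\epsilon=(\alpha-1/k)/(1+\alpha)$, so that $(1-\epsilon)k/(k+1)=1/(1+\alpha)$.

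For (iii), the hypotheses give $H\ge N^2K\ge C_u$ and
$$\rho\le2\delta H\le4(K\delta/\bar L)^{1/3}\le\frac1{24N}.$$
Take $\epsilon=\sqrt{K/(\bar LH)}\le1/N$. Theorem 2 then bounds $C_lR_T^{1/k}$ by $O(\Lambda^2T\sqrt{K\bar L/H}+\rho\bar LT)$. Substituting $H$ proves the claim. ∎

## Appendix D: Proof for Theorem 3

Let agent 1 have the smallest capacity, so that $\mu=L_1/(k+1)\in[1/2,1)$. All pairs of other agents have zero reward and zero consumption. Note that $\gamma=(k+1)/(1+\alpha)-k$.

*(i)* Agent 1 has reward one on tasks $1,\dots,k+2$ and zero on the rest. Choose a uniformly random $(k+1)$-subset $G$ of these $k+2$ tasks. The agent's consumption is Bernoulli, with mean $\mu$ on $G$ and $\mu+\eta$ elsewhere, for a small $\eta>0$. Then $G$ is its only feasible set with more than $k$ tasks, and $OPT_T=(k+1)T$.

Define the *reference experiment* by drawing this consumption with $\eta=0$, while still judging feasibility by the true means. The two experiments can be coupled to differ with probability at most $NMT\eta$. Their values of $E_T$ therefore differ by at most $N^2MT^2\eta$, which we make at most one.

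In the reference experiment, the planner's actions are independent of $G$. Giving agent 1 at most $k$ tasks earns at most $k$. Giving it more is feasible with probability at most $1/(k+2)$, and so earns at most $(k+1)/(k+2)\le k$ in expectation. Hence some $G$ has $E_T\le kT+1$ in the true experiment, which proves (i).

*(ii)* Give agent 1 reward one on tasks $1,\dots,k+1$ only. In instance 0, all its consumption is Bernoulli with mean $\mu$. In instance 1, the mean for task 1 is raised by
$$\eta=\frac{\gamma(1-\mu)}{8\sqrt T}.$$
Let $X$ count the rounds in which agent 1 runs all of these $k+1$ tasks. In instance 0, $R_T^\alpha\ge\gamma T-\mathbb E_0X$. So either the regret bound holds or $\mathbb E_0X>\gamma T/2$.

The Kullback–Leibler divergence from instance 0 to instance 1 is at most
$$\frac{T\eta^2}{(\mu+\eta)(1-\mu-\eta)}\le\frac{4T\eta^2}{1-\mu}\le\frac{\gamma^2}{16}.$$
By Pinsker's inequality, the total variation distance is at most $\gamma/4$. In the second case, then, $\mathbb E_1X\ge\gamma T/4$. Each round counted by $X$ has penalty at least $\eta$ in instance 1, which proves (ii).

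*(iii)* Use the construction of (i) with $\eta\le\delta$, and redraw $G$ independently in each round. The current action is independent of the current $G$, even if all past means are known. Thus $E_T\le kT$ on average, and hence for some fixed sequence of sets. ∎

## Appendix E: Proof for Theorem 4

We combine the construction above with the hidden-arm argument of [17] and independent blocks, as in [5]. Let $n=\lfloor N/(k+2)\rfloor\ge\max\{2M,1300\}$, and fix $k+2$ disjoint groups of $n$ tasks.

*One block.* Consider $D\ge n$ rounds and numbers $\Delta_t\in[0,\Delta]$ such that
$$\sum_t\Delta_t\ge\Delta D/3,\qquad\Delta\le1/N,\qquad\Delta^2D\le10^{-6}n .\tag{13}$$
Independently for each group $g$, draw a uniformly random injection $m\mapsto J_{mg}$ from the agents to the group. Call the pairs $(J_{mg},m)$ *good*. Rewards are independent Bernoulli variables, with mean $1/2+\Delta_t$ on good pairs and $1/2$ elsewhere.

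For each agent, draw a uniformly random $(k+1)$-subset $G_m$ of its $k+2$ good tasks. Its consumption is Bernoulli, with mean $\mu=L_m/(k+1)$ on $G_m$ and $\mu+\eta$ elsewhere. The sets $G_m$ are disjoint. Thus $\bar L=(k+1)M$, and the benchmark for $\alpha=1/k$ is $kM(1/2+\Delta_t)$ in round $t$.

As in Appendix D, we work in the reference experiment, at an arbitrarily small total error. There, given all $J_{mg}$, the sets $G_m$ are independent of the observations.

Call a round *bold* if some agent receives more than $k$ tasks. Such a round is feasible with conditional probability at most $1/(k+2)$. Since $(k+1)/(k+2)\le2k/3$, its expected regret is at least $kM/6$. In any other round, the expected regret is at least $\Delta_tkM$ minus $\Delta$ times the number of good pairs played. Let $B$ count bold rounds and $Y$ count plays of good pairs. The regret of the block is at least
$$\mathbb E\big[(1/6-\Delta)kMB+\Delta kMD/3-\Delta Y\big].\tag{14}$$

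Call a round *early* for $(m,g)$ if agent $m$ has so far made fewer than $12D$ plays from group $g$ in this block. Let $Y_{mg}$ count plays of $(J_{mg},m)$ in these rounds. The total number of plays is at most $kMD+NB$. So at most $(kMD+NB)/(12D)$ pairs $(m,g)$ have a round that is not early, and each has at most $D$ good plays. Therefore
$$Y\le\sum_{m,g}Y_{mg}+\frac{kMD+NB}{12}.\tag{15}$$

Fix $(m,g)$ and condition on all other $J_{m'g'}$. Then $J_{mg}$ is uniform on at least $n-M+1\ge n/2$ tasks. Let $\mathbb E_j$ refer to $J_{mg}=j$, and let $\mathbb E_0$ refer to the law in which agent $m$ has no good task in group $g$. Let $X_j$ count early plays of $(j,m)$. Then $X_j\le D$ and $\sum_jX_j\le12D+n\le13D$.

Stop the history at the end of the early rounds. By the chain rule, the divergence from law $0$ to law $j$ of the stopped history is at most $4\Delta^2\mathbb E_0X_j$. Pinsker's inequality gives
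$$\mathbb E_jX_j\le\mathbb E_0X_j+D\Delta\sqrt{2\,\mathbb E_0X_j}.$$
Averaging over $j$ and using concavity and (13),
$$\mathbb EY_{mg}\le\frac{26D}n+D\Delta\sqrt{\frac{52D}n}\le\frac D{24}.$$

Substitute this and (15) into (14). The coefficient of $B$ is $(1/6-\Delta)kM-\Delta N/12\ge0$. Since $k+2\le3k$, the regret of the block is at least
$$\Delta kMD\Big(\frac13-\frac1{12}-\frac18\Big)=\frac{\Delta kMD}8 .\tag{16}$$

*The stationary term.* Use one block with $D=T$ and $\Delta_t=\Delta=10^{-3}\sqrt{n/T}$. Since $T\ge N^3$, the conditions above hold, and (16) gives regret $\Omega(kM\sqrt{nT})$.

*The drift term.* For $\delta>0$, set
$$D=\big\lfloor(10^{-6}n/\delta^2)^{1/3}\big\rfloor,\qquad\Delta=\delta D/2,\qquad\Delta_t=\delta\min\{t-1,D-t\}.$$
Since $\delta\le N^{-4}$, we have $D\ge n$ and $\Delta\le1/N$. Also $\sum_t\Delta_t\ge\delta D(D-2)/4\ge\Delta D/3$. Thus (13) holds, with $\Delta=\Omega((n\delta)^{1/3})$.

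If $T<D$, then $(n\delta)^{1/3}T\le\sqrt{nT}$, and the stationary bound suffices. Otherwise, concatenate $\lfloor T/D\rfloor$ independent blocks. Fill the remaining rounds with a fresh block having $\Delta_t=0$, whose expected regret is nonnegative. Each profile starts and ends at zero, so taking $\eta\le\delta$ gives drift $\delta$. By (16), the total regret is $\Omega(kM(n\delta)^{1/3}T)$.

In each construction, some realization of the random choices attains the average regret. Taking the larger of the two bounds and using $n\ge N/(6k)$ and $\bar L\le2kM$ completes the proof. ∎
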